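# Penalty-Induced Stability of Bayesian Splines under Arbitrary Design Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim, Pyeon and Jeong add a P-spline penalty to the g-prior used for selecting the number of knots. Their contraction rate, stated in the empirical norm, is the same as the rate without the penalty. We ask whether the penalty matters at a new design point, and show that it can decide between a near-minimax rate and divergence. Consider a function of two or more variables with exact isotropic smoothness at least one. Once a rank restriction is removed from the prior, the penalty-induced posterior and its mean attain the minimax exponent in integrated squared error for every design density, without clipping. For suitable beta-distributed covariates, the posterior under the g-prior alone remains near-optimal in sample, while its integrated error grows polynomially with the sample size. We also prove that the rank restriction itself can cost a polynomial factor, and that the penalty does not suffice in one dimension or under strong anisotropy.

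## 1 Introduction

We study the random-design regression model
$$
y_i=f_0(x_i)+\varepsilon_i,\qquad x_i\overset{\rm iid}\sim G,\qquad \varepsilon_i\overset{\rm iid}\sim \mathrm N(0,\sigma_0^2),\qquad i=1,\dots,n,
$$
where $G$ has a Lebesgue density $g$ on $[0,1]^p$ and the errors are independent of the design. The error of a function $f$ can be measured in sample or out of sample, by
$$
\|f-f_0\|_n^2=\frac1n\sum_{i=1}^n(f-f_0)^2(x_i)\qquad\text{or}\qquad \|f-f_0\|_G^2=\int(f-f_0)^2\,dG .
$$

Bayesian basis exploration (BBE) expands $f$ in tensor-product B-splines, with a prior on the numbers of knots and a g-prior on the coefficients. Lim et al. (2023) mix the precision matrix of the g-prior with a difference penalty, using a random weight. They prove that this penalty-induced prior contracts at the minimax rate in $\|\cdot\|_n$, up to a logarithm. Unpenalized spline priors attain the same rate (Shen and Ghosal, 2015), so that theorem does not separate the two methods. Their numerical comparisons, however, use integrated and cross-validated errors. It is therefore natural to ask whether the methods have different rates out of sample.

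Existing theory does not answer this question. For arbitrary designs, the usual route to $\|\cdot\|_G$ is to clip the estimate at a known bound (Györfi et al., 2002; Yang and Dunson, 2016). Results for unclipped posteriors include van der Vaart and van Zanten (2011) and Xie et al. (2017), who require smoothness above $p/2$. Rosa (2025) removes that requirement through sup-norm conditions on the basis or the Mercer eigenfunctions. The spline result of Xie et al. and Rosa's Gaussian process examples assume a density bounded away from zero. On the negative side, least squares is known to be sensitive to small eigenvalues of a random Gram matrix (Cohen et al., 2013; Mourtada, 2022). It is also familiar in practice that difference penalties help where data are sparse (Eilers and Marx, 2010). None of these results determines what a posterior does when it chooses both the knots and the strength of the penalty.

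We show that the difference can be as large as possible: one posterior is nearly minimax and the other diverges. For example, take cubic splines, the trivariate test function $f_7$ of Lim et al., and independent $\mathrm{Beta}(10,10)$ covariates. Our theorems give the following bounds for a posterior draw $f$.

| Prior | In-sample squared error | Out-of-sample squared error |
|---|---|---|
| Penalty-induced, all meshes | $\lesssim(\log n/n)^{8/11}$ | $\lesssim(\log n/n)^{8/11}$ |
| BBE, all meshes | $\lesssim(\log n/n)^{8/11}$ | $\ge n^{5/33-o(1)}$ |
| Either, full-rank meshes only | | $\ge n^{-4/15-o(1)}$ |

The first row needs no regularity of the density, which may vanish, be unbounded, or have a support with holes. It uses the original hyperpriors for the weight and the dispersion, under which the penalty can be arbitrarily weak. The main step is to prove that the posterior itself selects a penalty strong enough to control extrapolation.

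Section 2 defines the priors. Section 3 gives the upper bounds, Section 4 gives the lower bounds, and Section 5 discusses their scope. The proofs are in the Appendices.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\bar f=n^{-1}\sum_if(x_i)$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or the mesh. The operator $\Delta^k_{t,m}$ is the $k$th forward difference with step $t$ in coordinate $m$. An event holds *with high probability* (whp) if its probability under the true distribution tends to one. A statement holds *a posteriori* if the posterior probability of its failure tends to zero in expectation.

## 2 Priors for Basis Exploration

### 2.1 Spline Spaces

Fix a spline order $l\ge4$. A *mesh* is a vector $\mathcal J=(J_1,\dots,J_p)$ with $J_m\ge l$ and $J=\prod_mJ_m\le n$, so there are at most $n^p$ meshes. A mesh divides the cube into cells with side lengths $h_m=1/(J_m-l+1)$. As usual for P-splines, the knots continue at the same spacing beyond the boundary.

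Let $\psi_1,\dots,\psi_J$ be the tensor-product B-splines, which are nonnegative and sum to one. Let $\mathcal S_{\mathcal J}$ be their span and $f_\theta=\sum_j\theta_j\psi_j$. Write $j\sim T$ if $\psi_j$ is nonzero on the cell $T$. These $l^p$ functions form a basis of the polynomials of coordinate degree below $l$ on $T$. Scaling therefore gives
$$
\sum_{j\sim T}\theta_j^2\asymp\sup_Tf_\theta^2\asymp J\int_Tf_\theta^2\,dx. \tag{1}
$$

Let $B=(\psi_j(x_i))$ be the design matrix and $H$ the orthogonal projection onto its column space. Put $F=B\theta$ and $F_0=(f_0(x_i))_{i\le n}$. The penalty matrix is $P=\sum_mD_m^TD_m$, where $D_m$ takes second differences of the coefficient array along axis $m$. It satisfies $P\preceq16pI$. Its null space consists of the multilinear arrays (affine in each index), and these generate the multilinear polynomials.

### 2.2 The Two Priors

In B-spline coordinates, the prior of Lim et al. (2023) is $\theta\sim\mathrm N(0,\sigma^2Q^{-1})$, where
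$$
\theta^TQ\theta=\kappa^{-2}\bar f_\theta^{\,2}+u\|f_\theta-\bar f_\theta\|_n^2+w\,\theta^TP\theta,\qquad u=\frac\tau\lambda,\quad w=\frac{1-\tau}\lambda . \tag{2}
$$
Here $\kappa>0$ is fixed and $\sigma^2,\mathcal J,\tau,\lambda$ are independent. We take $\sigma^2\sim\mathrm{IG}(a_\sigma,b_\sigma)$ and
$$
e^{-CJ\log J}\lesssim\pi(\mathcal J)\lesssim e^{-cJ\log J}. \tag{3}
$$

* *Penalty-induced prior.* As in Lim et al., $\lambda$ is exponential and $\tau$ is $\mathrm{Beta}(c_\tau/n,1)$ truncated to $(\delta,1)$, with $c_\tau,\delta>0$ fixed. The density of $\tau$ is bounded above and below uniformly in $n$.
* *BBE.* Here $\tau=1$, so $w=0$. The dispersion $\lambda$ has a fixed positive continuous density, such as the Zellner–Siow density.

Lim et al. multiply a prior of the form (3) by the indicator that $B$ has full column rank. We omit this indicator and study its effect in Section 4.2. The penalty-induced prior does not need it. Indeed, $\theta^TQ\theta=0$ forces $f_\theta$ to be a multilinear polynomial vanishing at every design point, so $Q$ is almost surely positive definite when $n\ge2^p$.

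For BBE, (2) always defines a proper Gaussian prior for $F$ on the column space of $B$, but $F$ need not determine the spline. A *version* of BBE is any rule that assigns to a posterior draw $(\mathcal J,F)$ a spline $f\in\mathcal S_{\mathcal J}$ with fitted values $F$. Minimum-norm and minimum-roughness solutions are examples. Our lower bound holds for every version.

## 3 Posterior Contraction Rates

For $\alpha\in(0,l]^p$, let $\bar\alpha^{-1}=p^{-1}\sum_m\alpha_m^{-1}$ and
$$
\epsilon_n=(\log n/n)^{\bar\alpha/(2\bar\alpha+p)},\qquad J_n=\epsilon_n^{-p/\bar\alpha},
$$
so that $n\epsilon_n^2=J_n\log n$. We use two conditions on the true function.

* **(A1)** The function $f_0$ is continuous and, for all $m$ and $t>0$,
$$
\|f_0\|_\infty\le C_0,\qquad\|\Delta^l_{t,m}f_0\|_\infty\le C_0t^{\alpha_m},\qquad\|\Delta^2_{t,m}f_0\|_\infty\le C_0t^{\min(\alpha_m,2)}.
$$
* **(A2)** There is $c_0>0$ such that $G\{|f_0-s|>c_0\max_mJ_m^{-\alpha_m}\}\ge c_0$ for every $\mathcal J$ and every $s\in\mathcal S_{\mathcal J}$.

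Condition (A1) holds on anisotropic Hölder balls, whose classical minimax rate is $\epsilon_n$ without the logarithm. Condition (A2) says that the smoothness is exactly $\alpha$, in the spirit of the self-similarity condition of Giné and Nickl (2010). It is mild for smooth functions.

**Lemma 1 (Examples).** *Conditions (A1) and (A2) hold in each of the following cases.*

1. *$\alpha=(l,\dots,l)$, $f_0\in C^l([0,1]^p)$, and no derivative $\partial_m^lf_0$ vanishes $G$-almost everywhere.*
2. *$\alpha_m\in(0,l)\setminus\{2\}$, $f_0(x)=\sum_m\sum_{k\ge0}2^{-k\alpha_m}\cos(2^{k+1}\pi x_m)$, and $g>0$ almost everywhere.*

The first theorem bounds the out-of-sample error in terms of the sampled hyperparameters. Define
$$
\Gamma_{\mathcal J}=1+J^{-1}\max_mJ_m^4 .
$$

**Theorem 1 (From in-sample to out-of-sample error).** *Suppose that (A1) holds, and let $g$ be any density. Under either prior, $\|f-f_0\|_n\lesssim\epsilon_n$ a posteriori. Under the penalty-induced prior, also*
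$$
\|f-f_0\|_G^2\lesssim\epsilon_n^2\Big(1+\frac{\Gamma_{\mathcal J}\log^3n}{w}\Big)\quad\text{a posteriori.}
$$

This is useful only if $w$ is large enough, which the prior does not guarantee. The main theorem shows that the data supply the guarantee. Let
$$
W_n=\min\{J_n,\ \epsilon_n^{-2},\ \epsilon_n^{-4/\max_m\alpha_m}\},\qquad\Gamma_n=1+J_n^{-1}\epsilon_n^{-4/\min_m\alpha_m}.
$$

**Theorem 2 (Contraction under every design density).** *Suppose that (A1) and (A2) hold, let $g$ be any density, and use the penalty-induced prior. There is a sequence $1\le L_n=n^{o(1)}$ such that, a posteriori, $w\ge W_n/L_n$ and*
$$
\|f-f_0\|_G\lesssim r_n:=\epsilon_n\,(1+L_n\Gamma_n/W_n)^{1/2}.
$$
*The posterior mean $\hat f$ satisfies $\|\hat f-f_0\|_G\lesssim r_n$ whp. In particular, if $\alpha_1=\dots=\alpha_p\ge1$, then*
$$
r_n\asymp\epsilon_n\quad\text{for }p\ge3,\qquad r_n\lesssim\epsilon_nL_n^{1/2}\quad\text{for }p=2 .
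$$
*If $g$, extended by zero, is bounded and $\int|g(x+z)-g(x)|\,dx\lesssim\|z\|^c$, then $L_n$ can be taken to be a power of $\log n$.*

The last condition covers beta densities with shape parameters at least one, and uniform densities on Lipschitz domains. Irregular domains therefore require no deletion of basis functions. Anisotropic functions also have $r_n\asymp\epsilon_n$ whenever $\Gamma_n/W_n$ decays polynomially.

The proof in Appendix A compares a weak penalty with a strong one on the same mesh. Strengthening the penalty by a factor $L$ gains order $J\log L$ in the log marginal likelihood, through its determinant. The difficulty is to bound the accompanying loss of fit, because the least squares coefficients can be enormous where data are sparse. We cut these coefficients off along a layer of well-sampled cells chosen by the pigeonhole principle. The resulting loss is $o(J\log n)$ for every density.

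**Remark 1 (Uniformity).** Condition (A2) can be exchanged for a restriction on the prior. Let $p\ge2$ and $\alpha_1=\dots=\alpha_p\ge1$. Allow only meshes with $J_1=\dots=J_p$ and, given the mesh, condition on $w\ge\Gamma_{\mathcal J}/\log^2n$. The set $\mathcal U_n$ used in Appendix A satisfies this restriction at meshes with $J\asymp J_n$, so the proof of Theorem 1 is unchanged. It gives the rate $\epsilon_n\log^{5/2}n$ for every density, uniformly over the class (A1).

## 4 Lower Bounds

### 4.1 Divergence without the Penalty

We now let the density vanish polynomially near one corner.

* **(A3)** For some $\gamma>0$, $g(x)\asymp\prod_mx_m^\gamma$ on $(0,1/2]^p$.

Independent $\mathrm{Beta}(\gamma+1,\gamma+1)$ covariates satisfy this condition.

**Theorem 3 (Divergence of BBE).** *Suppose that (A1)–(A3) hold with $\gamma>2\bar\alpha/p$, and let $M_n=J_n(J_n/n)^{1/\gamma}$. For every version of BBE, a posteriori,*
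$$
\|f-f_0\|_G^2\gtrsim\frac1n\Big(\frac{M_n}{\log^2n}\Big)^{2l-2}=n^{\chi+o(1)},\qquad\chi=\frac{(2l-2)(p-2\bar\alpha/\gamma)}{2\bar\alpha+p}-1 .
$$
*The same bound holds for any spline in $\mathcal S_{\mathcal J}$ whose fitted values are the posterior mean of $F$ given $(\mathcal J,\lambda)$.*

As $\gamma\to\infty$, the exponent tends to $\{(2l-3)p-2\bar\alpha\}/(2\bar\alpha+p)$. This limit is positive for all $p\ge2$, $l\ge4$ and $\bar\alpha\le l$. Divergence therefore occurs even for analytic functions covered by Lemma 1.

The cause is local. Under (A3), there are about $M_n$ cells with a bounded, nonvanishing expected number of observations. In some of them, a lone observation lies just beyond a knot, at relative distance $t\approx1/M_n$. The g-prior lets the fit follow the noise at that point. A spline can do so only by becoming as large as $t^{-(l-1)}$ on that cell or its neighbor.

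### 4.2 The Rank Restriction

One might try to avoid this by keeping only full-rank meshes, possibly after deleting zero columns as in Remark 1 of Lim et al. This limits the resolution instead.

**Theorem 4 (Cost of the rank restriction).** *Suppose that (A2) and (A3) hold, and let $b>\bar\alpha/\{p(1+\gamma)\}$. Whp, every mesh for which the nonzero columns of $B$ are linearly independent satisfies*
$$
\inf_{f\in\mathcal S_{\mathcal J}}\|f-f_0\|_G\ge n^{-b}.
$$

When $\gamma>2\bar\alpha/p$, every prior with the rank restriction is thus polynomially suboptimal, whether or not it has a penalty.

### 4.3 Limits of the Penalty

Theorem 2 gives the minimax exponent only when $p\ge2$ and the anisotropy is limited. Restrictions of both kinds are necessary.

**Theorem 5 (One dominant direction).** *Suppose that (A1) and (A2) hold, and that the first covariate has marginal density $\asymp t^\gamma$ near $t=0$, with $\gamma>0$. If*
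$$
\chi'=\frac{\bar\alpha}{2\bar\alpha+p}\Big(\frac1{\alpha_1}-3\sum_{m\ge2}\frac1{\alpha_m}\Big)-\frac3{\gamma+1}>0,
$$
*then the penalty-induced prior gives $\|f-f_0\|_G^2\ge\epsilon_n^2\,n^{\chi'-o(1)}$ a posteriori.*

For $p=1$, the condition reads $\gamma>6\alpha_1+2$.

## 5 Discussion

The g-prior measures a spline only at the design points. The roughness penalty also controls it elsewhere, much as a ghost penalty controls poorly supported basis functions in finite element methods (Burman, 2010). Theorems 2 and 4 indicate that the penalty-induced prior should be used with the full basis and without the rank restriction. Pyeon et al. (2026) take a different approach to irregular domains, based on triangulating a known polygon.

Several questions remain open. Theorem 3 covers posterior draws and conditional posterior means, but not the model-averaged mean of BBE. We do not claim that the exponents $\chi$ and $\chi'$ are sharp, and Theorems 2 and 5 leave a range of anisotropies undecided. All the results are asymptotic, and we have not examined the sample sizes at which the separation becomes visible.

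## Appendices

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If $X_i$ are independent $d\times d$ matrices with $0\preceq X_i\preceq bI$ and $\sum_i\mathbb EX_i\succeq aI$, then
$$
\Pr\Big\{\sum_iX_i\not\succeq\tfrac a2I\Big\}\le d\,e^{-a/(8b)}. \tag{4}
$$

### A Proofs of the Main Results

Write $\eta=(\mathcal J,u,w)$. For BBE, let $\theta$ range over $(\ker B)^\perp$, which leaves the distribution of $F$ unchanged. Let $\hat\theta_\eta$ minimize $\|y-B\theta\|^2+\theta^TQ\theta$, and let $S_\eta$ be the minimum. Let $s_1(\eta)\ge s_2(\eta)\ge\cdots$ be the eigenvalues of $Q^{-1}B^TB$, and put $d_\eta=\sum_k\log(1+s_k(\eta))$. The marginal likelihood is
$$
\Lambda(\eta)=\int(2\pi\sigma^2)^{-n/2}e^{-d_\eta/2-S_\eta/(2\sigma^2)}\,d\Pi(\sigma^2)\ \propto\ e^{-d_\eta/2}(2b_\sigma+S_\eta)^{-a_\sigma-n/2}. \tag{5}
$$
Given $\eta$, the posterior is
$$
\sigma^2\sim\mathrm{IG}(a_\sigma+n/2,\ b_\sigma+S_\eta/2),\qquad\theta\mid\sigma^2\sim\mathrm N\big(\hat\theta_\eta,\ \sigma^2(B^TB+Q)^{-1}\big). \tag{6}
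$$
We also write $R_\eta(\theta)=\|B\theta-F_0\|^2+\theta^TQ\theta$.

For the penalty-induced prior, define
$$
\mathcal U_n=\{(u,w):J_n\le u\le2J_n,\ W_n/\log n\le w\le2W_n/\log n\}.
$$
On this set $\lambda\le1$ and $\tau\to1$. The map $(u,w)\mapsto(\lambda,\tau)$ has absolute Jacobian $(u+w)^{-3}$, so $\Pi(\mathcal U_n)\ge n^{-C}$. For BBE, take $\mathcal U_n=[1,2]\times\{0\}$, which satisfies the same bound.

Let $\varpi=1+w^{-1/2}$ for the penalty-induced prior and $\varpi=1$ for BBE. Its prior mean is bounded. Call a data-dependent set of values of $\eta$ *negligible* if the posterior integral of $\varpi$ over it is at most $e^{-cJ_n}$ whp. There are at most $n^p$ meshes, so it suffices that, whp, every $\eta$ in the set satisfies
$$
\pi(\mathcal J)\Lambda(\eta)\le e^{-cJ_n}\int\Lambda\,d\Pi. \tag{7}
$$

The next four lemmas are proved in Appendix B.

**Lemma 2 (In-sample behavior).** *Assume (A1), and take either prior. For large $C$, the complement of*
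$$
\mathcal E_n=\{\eta:J\le CJ_n,\ R_\eta(\hat\theta_\eta)\le Cn\epsilon_n^2\}
$$
*is negligible. Whp, $S_\eta\asymp n$ on $\mathcal E_n$, and $\|H\varepsilon\|^2\lesssim J+\log n$ for all meshes. A posteriori, $R_\eta(\theta)\lesssim n\epsilon_n^2$ and $\sigma\asymp1$. If (A2) also holds, then whp every $\eta\in\mathcal E_n$ satisfies*
$$
J_m\asymp\epsilon_n^{-1/\alpha_m}\ \text{ for all }m,\qquad u\lesssim J_n\log n. \tag{8}
$$

We call a mesh *balanced* if it satisfies the first part of (8).

**Lemma 3 (Comparison of norms).** *Assume (A1). Whp, for all meshes and all $\theta$,*
$$
\|f_\theta-f_0\|_G^2\le3\|f_\theta-f_0\|_n^2+\frac{C\log^3n}n\big(1+\Gamma_{\mathcal J}\,\theta^TP\theta\big).
$$

**Lemma 4 (Balanced meshes).** *Assume (A1). There are $a_n\to0$ and $c_1>0$ such that, whp, the following hold for all balanced meshes.*

1. *Some $\theta^\circ$ satisfies $\|HF_0-B\theta^\circ\|^2\lesssim a_nJ\log n$ and $\theta^{\circ T}P\theta^\circ\lesssim J\log n/W_n$.*
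2. *For all $u,w>0$ and $c_1J<k\le2c_1J$,*
$$
\frac n{1+u+Jw}\lesssim s_k(\eta)\lesssim\frac n{Jw}.
$$

*Under the last condition of Theorem 2, one can take $a_n\asymp1/\log n$.*

For the lower bounds, a *block* is a box of $(2l)^p$ cells. In local coordinates $z$, we identify it with $[-l,l]^p$ and put $T_1=[0,1]^p$ and $T_0=[-1,0]\times[0,1]^{p-1}$. We use two types of block.

* A block has *type I* if it contains exactly one design point, which lies in $T_1$.
* A block has *type II*, with parameter $t$, if it contains exactly $l^p+1$ design points: $l^p$ in $T_0$, and one in $T_1\cap\{z_1\le t\}$.

**Lemma 5 (Sparse blocks).** *Assume (A3), and fix $b_0>0$. Whp, the following holds for all meshes with $\min_mJ_m\ge n^{b_0}$ and $J\ge n^{1/(1+\gamma)+b_0}$. There are at least $c\log^2n$ disjoint blocks of each type on which $g\asymp J/n$, where*
$$
t=\frac{\log^2n}{J(J/n)^{1/\gamma}} .
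$$

**Proof of Theorem 1.** By Lemma 2, a posteriori,
$$
n\|f-f_0\|_n^2+w\,\theta^TP\theta\le R_\eta(\theta)\lesssim n\epsilon_n^2 .
$$
This proves the first claim. Substitution in Lemma 3 proves the second. ∎

**Proof of Theorem 2.** We locate the hyperparameter by comparing marginal likelihoods, as is common in the empirical Bayes literature (Rousseau and Szabó, 2017). For a large constant $C_*$, put
$$
L=\exp\{C_*(a_n\log n+\log\log n)\}=n^{o(1)}.
$$
Take $\eta=(\mathcal J,u,w)\in\mathcal E_n$ with $w<W_n/L$. Take any $\eta'=(\mathcal J,u',w')$ with $(u',w')\in\mathcal U_n$.

We first compare the determinants. By (8), $u\lesssim u'\log n$, and clearly $w\le w'$. Hence $Q_\eta\preceq C(\log n)Q_{\eta'}$, and the Courant–Fischer theorem gives
$$
1+s_k(\eta')\lesssim(1+s_k(\eta))\log n\qquad\text{for all }k.
$$
For large $n$, we have $W_n/L\ge\log n$ and $JW_n\le n$. Lemma 4(2) therefore gives, for $c_1J<k\le2c_1J$,
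$$
s_k(\eta)\gtrsim\frac{nL}{JW_n},\qquad1+s_k(\eta')\lesssim\frac{n\log n}{JW_n}.
$$
Summing the logarithms over all $k$ yields
$$
d_\eta-d_{\eta'}\ge(c_1J-1)\log L-CJ\log\log n. \tag{9}
$$

We next compare the fits. We have $S_\eta\ge\|y-Hy\|^2$, and we bound $S_{\eta'}$ by the value of its objective at $\theta^\circ$. Lemma 4(1) gives $\|f_{\theta^\circ}\|_n\lesssim1$ and hence $\theta^{\circ T}Q_{\eta'}\theta^\circ\lesssim J$. It follows that
$$
S_{\eta'}-S_\eta\le2\|H\varepsilon\|^2+2\|HF_0-B\theta^\circ\|^2+\theta^{\circ T}Q_{\eta'}\theta^\circ\lesssim J(1+a_n\log n). \tag{10}
$$

Since $S_\eta\asymp n$, equations (5), (9) and (10) show that, for $C_*$ large enough,
$$
\log\frac{\Lambda(\eta)}{\Lambda(\eta')}\le-\frac{c_1J-1}2\log L+CJ(a_n\log n+\log\log n)\le-J_n .
$$
Integrating over $(u',w')\in\mathcal U_n$ gives $\pi(\mathcal J)\Lambda(\eta)\le n^Ce^{-J_n}\int\Lambda\,d\Pi$. By (7), the set $\mathcal E_n\cap\{w<W_n/L\}$ is negligible. Balanced meshes have $\Gamma_{\mathcal J}\asymp\Gamma_n$, so Theorem 1 gives the stated rate with $L_n=L\log^3n$. This sequence is bounded by a power of $\log n$ when $a_n\asymp1/\log n$.

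The posterior mean is the posterior average of $f_{\hat\theta_\eta}$. On $\mathcal E_n\cap\{w\ge W_n/L\}$, Lemma 3 gives $\|f_{\hat\theta_\eta}-f_0\|_G\lesssim r_n$. For arbitrary $\eta$, the bound $S_\eta\le\|y\|^2\lesssim n$ gives $\|f_{\hat\theta_\eta}\|_n\lesssim1$ and $\hat\theta_\eta^TP\hat\theta_\eta\lesssim n/w$. Lemma 3 then gives $\|f_{\hat\theta_\eta}-f_0\|_G\le n^C\varpi$. The negligible sets thus contribute at most $n^Ce^{-cJ_n}=o(r_n)$.

Finally, suppose that $\alpha_1=\dots=\alpha_p\ge1$ and $p\ge2$. With $N=\epsilon_n^{-1/\alpha_1}$, we have $W_n\ge N^2$ and $\Gamma_n=1+N^{4-p}$. This gives the two special cases. ∎

**Proof of Theorem 3.** By Lemma 2, we may assume that the mesh is balanced, $u\le n$ and $\sigma\asymp1$. Since $\gamma>2\bar\alpha/p$, Lemma 5 applies. It gives $K\ge c\log^2n$ disjoint blocks of type II, with $t\asymp\log^2n/M_n\to0$.

Fix block $k$, and let $x_{i_k}$ be its design point in $T_1$. The B-spline supported on $[0,l]^p$ is positive at $x_{i_k}$ and zero at all other design points. The coordinate vector $e_{i_k}$ therefore lies in the column space of $B$.

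For $f\in\mathcal S_{\mathcal J}$, let $q_0$ and $q_1$ be its polynomial pieces on $T_0$ and $T_1$. Almost surely, the values at the $l^p$ design points in $T_0$ determine $q_0$, because the interpolation determinant is a nonzero polynomial in those points. Hence
$$
Z_k(F)=F_{i_k}-q_0(x_{i_k})
$$
is a linear function of the fitted values alone. It satisfies $Z_k(e_{i_{k'}})=\mathbb 1\{k=k'\}$ and vanishes on constant vectors.

The spline has $l-2$ continuous derivatives across $z_1=0$. Thus $q_1-q_0$ is $z_1^{l-1}$ times a polynomial in the other variables. Using the equivalence of norms on polynomials and $g\asymp J/n$, we obtain
$$
|Z_k(F)|\le t^{l-1}\sup_{T_1}|q_1-q_0|\lesssim t^{l-1}\Big(n\int_{T_0\cup T_1}f^2dG\Big)^{1/2}\lesssim t^{l-1}\big(\sqrt n\,\|f-f_0\|_G+1\big). \tag{11}
$$
This holds for every spline with fitted values $F$. It remains to show that $\max_k|Z_k(F)|\gtrsim1$.

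Let $H_1$ be the projection onto constant vectors. Given $(\eta,\sigma)$, the posterior of $F$ is $\mathrm N(H_\eta y,\sigma^2H_\eta)$, where, for large $n$,
$$
H_\eta=\frac n{n+\kappa^{-2}}H_1+\frac n{n+u}(H-H_1)\succeq\frac12H\succeq\frac12\sum_ke_{i_k}e_{i_k}^T .
$$
We can therefore write $Z_k(F)=Z_k'+\sigma\xi_k/\sqrt2$, where the $\xi_k$ are independent standard normal variables, independent of $(Z_k')$. An interval of length two has standard normal probability at most $0.7$. The event $\max_k|Z_k(F)|\le\sigma/\sqrt2$ thus has conditional probability at most $0.7^K\to0$. With (11), this proves the first claim.

For the conditional mean, $Z_k(H_\eta y)=\frac n{n+u}Z_k(Hy)$. Since $He_{i_k}=e_{i_k}$, the variable $Z_k(Hy)$ equals $y_{i_k}$ plus a function of the responses other than $y_{i_1},\dots,y_{i_K}$. Given the design, the event $\max_k|Z_k(Hy)|\le\sigma_0$ has probability at most $0.7^K$. A union bound over the meshes and (11) complete the proof. ∎

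**Proof of Theorem 4.** By (A2), every $f\in\mathcal S_{\mathcal J}$ satisfies $\|f-f_0\|_G\gtrsim\max_mJ_m^{-\alpha_m}$. An error below $n^{-b}$ therefore requires $J_m\gtrsim n^{b/\alpha_m}$ for all $m$, and so $J\gtrsim n^{bp/\bar\alpha}$. Since $bp/\bar\alpha>1/(1+\gamma)$, Lemma 5 gives a block of type I. The $l^p$ B-splines that are nonzero on its cell $T_1$ are supported in the block. Their columns are nonzero multiples of a single coordinate vector, and hence linearly dependent. ∎

**Proof of Theorem 5.** Let $b_n=(n\log n)^{-1/(\gamma+1)}$. The slab in which the first coordinate is at most $b_n$ has $G$-probability of order $1/(n\log n)$. Whp it contains no design point. By Lemma 2, we may assume (8) and $\sigma\asymp1$. Since $\tau>\delta$, we then have $w\le u/\delta\lesssim J_n\log n$.

Put $K=b_n/h_1$, which tends to infinity because $\chi'>0$. Choose a smooth function $\varphi$ supported in $[1/4,3/4]$ and equal to one on $[1/3,2/3]$. Define the array $v_{j_1\dots j_p}=\varphi(j_1/K)$. For large $n$,
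$$
Bv=0,\qquad\|f_v\|_G^2\gtrsim\frac1{n\log n},\qquad v^T(B^TB+Q)v=w\,v^TPv\lesssim\frac{J_n^2\log n}{J_1K^3}.
$$
Condition on $\eta$, $\sigma$, and $\theta$ modulo $v$. By (6), the coordinate of $\theta$ along $v$ is normal with variance $\sigma^2/\{v^T(B^TB+Q)v\}$. The values of this coordinate for which $\|f-f_0\|_G\le\rho$ lie in an interval of length $2\rho/\|f_v\|_G$. Its probability tends to zero when
$$
\rho^2=\frac{J_1K^3}{nJ_n^2\log^3n}\asymp\epsilon_n^2\,\frac{b_n^3J_1^4}{J_n^3\log^4n}=\epsilon_n^2\,n^{\chi'-o(1)} .\qquad∎
$$

### B Proofs of the Lemmas

Every continuous $f_0$ lies within $C\sum_m\sup_{t\le h_m}\|\Delta^l_{t,m}f_0\|_\infty$ of $\mathcal S_{\mathcal J}$ in the supremum norm (Schumaker, 2007, Chapter 12). Under (A1), each balanced mesh therefore has a coefficient vector $\theta^*$ with
$$
\|f_{\theta^*}-f_0\|_\infty\lesssim\epsilon_n,\qquad\theta^{*T}P\theta^*\lesssim J/W_n. \tag{12}
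$$
To see the second bound, note that $\Delta^2_{h_m,m}f_{\theta^*}$ is the spline with coefficients $D_m\theta^*$. By (1) and (A1), each of these coefficients is $O(\epsilon_n+h_m^{\min(\alpha_m,2)})$, which is $O(W_n^{-1/2})$.

**Proof of Lemma 1.** Condition (A1) follows from Taylor's theorem in case 1 and from summing geometric series in case 2.

Fix $m$. We claim that for some $c>0$ and all small $t$, the points $x$ satisfying
$$
|\Delta^l_{t,m}f_0(x)|\ge ct^{\alpha_m},\qquad g(x+kte_m)\ge c\quad(0\le k\le l)
$$
have Lebesgue measure at least $c$. In case 1, the set $\{|\partial_m^lf_0|>2c,\ g>c\}$ has positive measure for small $c$. The claim follows from the continuity of $\partial_m^lf_0$ and of translation in $L_1$. In case 2, Parseval's identity shows that $\Delta^l_{t,m}f_0$ has $L_2$-norm $\gtrsim t^{\alpha_m}$ over a period, while its supremum is $\lesssim t^{\alpha_m}$. It is therefore of order $t^{\alpha_m}$ on a set of measure bounded below. The claim follows because the measure of $\{x\in[0,1]^p:g(x)<c\}$ tends to zero with $c$.

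Now take $t=c'h_m$ with $c'$ small. The points for which the segment from $x$ to $x+lte_m$ crosses a knot hyperplane have measure at most $lc'\le c/2$. At all other points, $\Delta^l_{t,m}s(x)=0$ for $s\in\mathcal S_{\mathcal J}$. For the remaining points of the claim, $|f_0-s|\ge2^{-l}ct^{\alpha_m}$ at one of the points $x+kte_m$. This inequality thus holds on a set of $G$-probability at least $c^2/\{2(l+1)\}$, which gives (A2). ∎

**Proof of Lemma 2.** We use the evidence bound technique of Ghosal et al. (2000). By chi-squared tail bounds, whp $\|\varepsilon\|^2\asymp n$. Also whp, for all meshes, the projection of $\varepsilon$ onto the span of $F_0$ and the columns of $B$ has squared norm $O(J+\log n)$. The objective defining $S_\eta$ equals $\|\varepsilon\|^2+R_\eta(\theta)-2\varepsilon^T(B\theta-F_0)$, so
$$
\tfrac12R_\eta(\hat\theta_\eta)-C(J+\log n)\le S_\eta-\|\varepsilon\|^2\le2\min_\theta R_\eta(\theta)+C(J+\log n). \tag{13}
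$$

Fix one mesh with $J_m\asymp\epsilon_n^{-1/\alpha_m}$. Let $\eta^*$ have this mesh and any $(u,w)\in\mathcal U_n$. These values have total prior probability at least $e^{-Cn\epsilon_n^2}$. By (12) and (13), $S_{\eta^*}\le\|\varepsilon\|^2+Cn\epsilon_n^2$. Moreover $s_k(\eta^*)\le n\max(\kappa^2,1)$, so $d_{\eta^*}\lesssim n\epsilon_n^2$. Restricting the integral in (5) to $|\sigma^2-\sigma_0^2|\le1/n$ gives
$$
\int\Lambda\,d\Pi\ge p_0(y)e^{-C_1n\epsilon_n^2},
$$
where $p_0$ is the true density of $y$ given the design.

For each $\eta$, we have $\mathbb E_0\{\Lambda(\eta)/p_0(y)\}=1$. Markov's inequality and (3) then show that $\{J>C_2J_n\}$ is negligible for large $C_2$. If $J\le C_2J_n$ and $R_\eta(\hat\theta_\eta)>C_3n\epsilon_n^2$, then (5) and (13) give
$$
\Lambda(\eta)\le\Lambda(\eta^*)e^{(C-cC_3)n\epsilon_n^2}
$$
for every $\eta^*$ as above. This implies (7) for large $C_3$.

On $\mathcal E_n$, inequality (13) and $S_\eta\le\|y\|^2$ give $S_\eta\asymp n$. By (6), $\sigma\asymp1$ a posteriori. Also $R_\eta(\theta)\le2R_\eta(\hat\theta_\eta)+2\sigma^2X$, where $X$ is chi-squared with at most $J$ degrees of freedom. This proves the bound on $R_\eta(\theta)$.

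Now assume (A2). For a given mesh, each set $\{|f_0-s|>t\}$ is a union of two positivity sets of a vector space of dimension at most $J+2$. These sets have VC dimension $V\lesssim J$. By the Vapnik–Chervonenkis inequality, their empirical and true probabilities differ uniformly by at most $c_0/2$, except with probability $8(n+1)^Ve^{-nc_0^2/128}$. Since $J_n\log n=o(n)$, a union bound shows that whp
$$
\|f_0-s\|_n\gtrsim\max_mJ_m^{-\alpha_m}\qquad\text{for all }J\le CJ_n,\ s\in\mathcal S_{\mathcal J}.
$$
For $\eta\in\mathcal E_n$, taking $s=f_{\hat\theta_\eta}$ gives $J_m\gtrsim\epsilon_n^{-1/\alpha_m}$. The matching upper bounds follow from $\prod_mJ_m\lesssim J_n$. Taking the coarsest mesh and constant $s$ shows that $f_0$ is at empirical distance $\gtrsim1$ from all constants. The same is then true of $f_{\hat\theta_\eta}$, so (2) gives $u\lesssim R_\eta(\hat\theta_\eta)\lesssim J_n\log n$. ∎

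**Proof of Lemma 3.** We begin with a discrete Sobolev inequality. On $t$ consecutive indices, the second difference matrix is a product of two first difference matrices. Each has full row rank and smallest singular value $\gtrsim1/t$. The eigenvalues of a Kronecker sum are the sums of the eigenvalues of its terms. Hence, on an index box $I$ with side lengths in $[2,t]$, the least squares multilinear fit $\theta^I$ satisfies
$$
\sum_{j\in I}(\theta_j-\theta^I_j)^2\lesssim t^4\,\theta^TP_I\theta, \tag{14}
$$
where $P_I\preceq P$ retains the second differences lying within $I$.

Fix an index $j$. Choose nested boxes $j\in I_1\subset\dots\subset I_K$, where $I_k$ has side lengths $\min(2^k,J_m)$ and $K=\lceil\log_2\max_mJ_m\rceil$. Then $\theta^{I_1}_j=\theta_j$, and $I_K$ is the whole index set. The squared maximum of a multilinear array on a box is at most a constant times its mean square. Thus (14) gives
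$$
|\theta_j^{I_k}-\theta_j^{I_{k+1}}|^2\lesssim\frac{2^{4k}}{|I_k|}\,\theta^TP\theta\lesssim\Gamma_{\mathcal J}\,\theta^TP\theta .
$$
The last step holds because $\log(2^{4k}/|I_k|)$ is convex in $k$, and so is largest at $k=1$ or $k=K$. Let $q_\theta$ be the multilinear polynomial with coefficient array $\theta^{I_K}$. Summing the increments over $k$ yields
$$
\|f_\theta-q_\theta\|_\infty^2\lesssim\Gamma_{\mathcal J}(\log n)^2\,\theta^TP\theta. \tag{15}
$$

Since $G$ has a density, $\|q\|_\infty\lesssim\|q\|_G$ for all multilinear polynomials $q$. For a suitable $C$, the positive definite quadratic form
$$
V(\theta,a)=C\big\{\|q_\theta\|_G^2+\Gamma_{\mathcal J}(\log n)^2\theta^TP\theta+a^2\big\}
$$
therefore dominates $\|f_\theta-af_0\|_\infty^2$. In coordinates where $V$ is the squared Euclidean norm, evaluation of $f_\theta-af_0$ at $x$ is the inner product with a vector $\phi(x)$ of norm at most one.

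We now compare regularized Gram matrices, as in the analysis of kernel ridge regression (Caponnetto and De Vito, 2007). Let $\Sigma=\int\phi\phi^TdG$ and $\mu=C\log n/n$. Apply (4) to
$$
X_i=(\Sigma+\mu I)^{-1/2}\{\phi(x_i)\phi(x_i)^T+\mu I\}(\Sigma+\mu I)^{-1/2},
$$
which has mean $I$ and norm at most $1+1/\mu$. For large $C$, a union bound shows that whp, for all meshes and all $\theta$,
$$
\|f_\theta-f_0\|_G^2\le2\|f_\theta-f_0\|_n^2+\mu V(\theta,1).
$$
Finally, $\|q_\theta\|_G\le\|f_\theta-f_0\|_G+C_0+\|f_\theta-q_\theta\|_\infty$. Substitute this bound and (15), and absorb the term $O(\mu)\|f_\theta-f_0\|_G^2$ into the left side. ∎

**Proof of Lemma 4.** *Regular cells.* Let $1/\log n\le\zeta\le1/3$, and let $g_T$ be the average of $g$ on the cell $T$. Call $T$ *$\zeta$-regular* if
$$
\zeta\le g_T\le1/\zeta,\qquad|T|^{-1}\int_T|g-g_T|\le c_2\zeta .
$$
If $c_2$ is a small enough constant, (1) gives $\int_Tf_\theta^2\,dG\gtrsim\zeta J^{-1}\sum_{j\sim T}\theta_j^2$ on such a cell. Apply (4) to the local B-spline Gram matrix of $T$, and a binomial tail bound to the number of design points in $T$. Since $\zeta n/J$ grows polynomially, whp all regular cells of all balanced meshes satisfy
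$$
\frac{\zeta n}J\sum_{j\sim T}\theta_j^2\lesssim\sum_{x_i\in T}f_\theta(x_i)^2\lesssim\frac n{\zeta J}\sum_{j\sim T}\theta_j^2\qquad\text{for all }\theta. \tag{16}
$$
We will use this for two deterministic choices of $\zeta$.

*Mass near irregular cells.* Let $\rho(T)$ be the distance from $T$ to the irregular cells, in the maximum norm on cell indices, with $\rho=\infty$ if there are none. Let $E_k$ be the union of the cells with $\rho\le k$. Put $h=\max_mh_m$ and
$$
\omega(t)=\sup_{\max_m|z_m|\le t}\int|g(x+z)-g(x)|\,dx,
$$
which tends to zero as $t\to0$.

Averaging over pairs of points in each cell gives $\sum_T\int_T|g-g_T|\le2^p\omega(h)$. Suppose that $x$ lies in an irregular cell $T$ and $2\zeta\le g(x)\le1/(2\zeta)$. Then either $|g(x)-g_T|\ge\zeta$, or $T$ violates the second regularity condition. By Markov's inequality, these points have Lebesgue measure $O(\omega(h)/\zeta)$.

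For $k\ge1$, the set $E_k$ is covered by $(2k+1)^p$ translates of $E_0$, with shifts at most $kh$ in each coordinate. Each shift changes $g$ by more than $\zeta$ on a set of measure at most $\omega(kh)/\zeta$. Consequently,
$$
G(E_k)\le G\{g\notin[3\zeta,1/(3\zeta)]\}+C\zeta^{-2}k^p\omega(kh). \tag{17}
$$
Put $K=l\lceil\zeta^{-3}\rceil$. Balanced meshes have $h\le n^{-c}$. By (17), we can let $\zeta=\zeta_n\to0$ slowly enough that $\zeta_n+G(E_K)\le a_n$ for all balanced meshes, where $a_n\to0$. If $g$ is bounded and $\omega(t)\lesssim t^c$, we can take $\zeta_n=1/\log n$ and $a_n\asymp1/\log n$. In either case, whp each $E_K$ contains at most $2na_n$ design points.

*Part 1.* Take $\zeta=\zeta_n$ and $r=F_0-B\theta^*$. By (12), $\max_i|r_i|\lesssim\epsilon_n$. Choose $\vartheta$ with $B\vartheta=Hr$.

The layers $\{T:k-l<\rho(T)<k\}$, for $k=l,2l,\dots,K$, are disjoint. One of them therefore satisfies
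$$
\sum_{x_i\in\text{layer}}f_\vartheta(x_i)^2\le\zeta^3\|Hr\|^2\lesssim\zeta^3n\epsilon_n^2 .
$$
For this $k$, put $\vartheta'_j=\vartheta_j$ if $j\sim T$ for some cell with $\rho(T)\ge k$, and put $\vartheta_j'=0$ otherwise. Then $f_{\vartheta'}=f_\vartheta$ where $\rho\ge k$, and $f_{\vartheta'}=0$ where $\rho\le k-l$. All cells in the layer are regular and $|\vartheta'_j|\le|\vartheta_j|$, so the two sides of (16) give
$$
\sum_{x_i\in\text{layer}}f_{\vartheta'}(x_i)^2\lesssim\zeta^{-2}\sum_{x_i\in\text{layer}}f_\vartheta(x_i)^2\lesssim\zeta n\epsilon_n^2 .
$$
The residual $r-B\vartheta$ is orthogonal to the columns of $B$, and the two fits agree where $\rho\ge k$. Hence
$$
\|B(\vartheta-\vartheta')\|^2=\|r-B\vartheta'\|^2-\|r-B\vartheta\|^2\le\sum_{x_i\in E_{k-1}}\{r_i-f_{\vartheta'}(x_i)\}^2\lesssim a_nn\epsilon_n^2 .
$$
Every retained coefficient belongs to a regular cell, so (16) also gives
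$$
\|\vartheta'\|^2\lesssim\frac J{\zeta n}\|B\vartheta\|^2\lesssim J\epsilon_n^2\log n\le\frac{J\log n}{W_n}.
$$
Set $\theta^\circ=\theta^*+\vartheta'$, so that $HF_0-B\theta^\circ=B(\vartheta-\vartheta')$. Both claims follow from the last two displays, (12), and $P\preceq16pI$.

*Part 2.* Now take $\zeta$ to be a small constant. By (17), the regular cells have total $G$-probability at least $1/2$ for large $n$. Each has probability $O(1/J)$, so there are at least $2c_1J$ of them for some $c_1>0$. Assign to each the B-spline whose support begins at that cell. On the corresponding coordinate subspace, (16) gives $\|B\theta\|^2\gtrsim(n/J)\|\theta\|^2$, and therefore
$$
\theta^TQ\theta\lesssim\frac{1+u+Jw}n\|B\theta\|^2 .
$$
The Courant–Fischer theorem gives the lower bound on $s_k$.

For the upper bound, note that $\operatorname{tr}(B^TB)\le n$. Thus $\|B\theta\|^2\le2n\|\theta\|^2/(c_1J)$ on a subspace of codimension at most $c_1J/2$. Split each line of indices along axis 1 into segments with lengths between $b$ and $2b$, where $b=\lceil4/c_1\rceil$. The arrays orthogonal to affine sequences on every segment form a subspace of codimension at most $2J/b\le c_1J/2$. On it, the one-dimensional case of (14) gives $\theta^TP\theta\gtrsim\|\theta\|^2$. On the intersection of the two subspaces, $\|B\theta\|^2\lesssim\{n/(Jw)\}\,\theta^TQ\theta$. The Courant–Fischer theorem again completes the proof. ∎

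**Proof of Lemma 5.** Define $\beta$ by $J^{1+\beta\gamma}=n$. The bounds on $J$ give $0\le\beta\le1-c$. On the box $\prod_m[J_m^{-\beta}/4,\,J_m^{-\beta}/2]$, condition (A3) gives $g\asymp J^{-\beta\gamma}=J/n$. Each cell in this box thus has probability $\asymp1/n$. Along axis $m$, the box spans $\asymp J_m^{1-\beta}\to\infty$ cells. It therefore contains
$$
M\asymp J^{1-\beta}=J(J/n)^{1/\gamma}
$$
disjoint blocks, and $Mt\asymp\log^2n$.

First replace the design by a Poisson process with intensity $nG$. The blocks are then independent. Each has type I with probability $\gtrsim1$ and type II with probability $\gtrsim t$. By the binomial Chernoff bound, there are at least $c\log^2n$ blocks of each type, except with probability $e^{-c\log^2n}$. Conditioning the process on having exactly $n$ points recovers the actual design, and multiplies this probability by at most $O(\sqrt n)$. A union bound over the meshes finishes the proof. ∎
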